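# Near-Optimal Crowd-Powered Rating in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study crowd-powered rating: an item is shown to randomly assigned workers with known error rates, and a strategy decides when to stop asking and which of $u$ scores to report. Known methods for computing the best strategy take time exponential in $u$, even when the posterior is discretized. We remove this barrier. Given a feasible error threshold $\tau$ and a budget of $m$ questions per item, our randomized algorithm finds, with high probability, a strategy with cost at most $1+\varepsilon$ times the optimum and error at most $(1+\varepsilon)\tau$. Workers may all be distinct, and items may have individual priors and latent difficulties. Finding and running the strategy take expected time polynomial in the input length, $m$, $1/\varepsilon$, and the smaller of $1/\tau$ and the inverse of the least penalty for a wrong score.

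The result rests on a general theorem. Every $m$-step optimal stopping problem with costs in $[0,1]$ and a simulator can be solved to additive error $\gamma$ in expected time polynomial in $m$ and $1/\gamma$, whatever the number of states. The earlier general schemes we know of are exponential in one of these two parameters. The degree of our polynomial is a very large absolute constant.

## 1. INTRODUCTION

Many datasets are labeled by people, who moderate images, judge search results, or grade essays. Since people make mistakes, each item is shown to several of them. Since every answer has a price, the system must decide when it has heard enough. The task is called *filtering* when there are two labels, and *rating* when there are $u$ scores.

CrowdScreen [21] computes cost-optimal filtering strategies for identical workers. Parameswaran et al. [20] extend it to distinct workers, priors, latent difficulty and rating, using two representations of a strategy:

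- *Answer records.* The strategy has a table entry for every possible set of answers. It is optimal, but its size is exponential in the number of workers.
- *Discretized posteriors.* Each coordinate of the posterior is rounded to one of $\delta$ values, giving about $m\delta^{u-1}$ states. For distinct workers, convergence to the optimum is not guaranteed even as $\delta\to\infty$.

The exponent $u-1$ is the obstacle that [20] meets in practice. With six scores, its strategies kept improving as $\delta$ grew, but could no longer be stored at $\delta=25$. The same obstacle is present in the dynamic program for sequential tests of several hypotheses, which goes back to Arrow, Blackwell and Girshick [2].

We show that near-optimal rating needs no exponential dependence on the scores, the workers, the budget or the accuracy. Our strategy has no table. It estimates the value of the current record by simulation, whenever a decision is due.

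The difficulty is that this value depends on later decisions, each of which needs its own simulation. Plain nested simulation is exponential in the horizon $m$ [5,16]. The scheme of Goldberg and Chen [12] is polynomial in $m$ for a fixed additive error $\gamma$, but its exponent grows with $1/\gamma$. We compute the value one binary digit at a time, and show that each digit multiplies the running time by only an absolute constant.

**Contributions:** The paper is organized as follows.

- We introduce the *estimator-based* representation. With it, we solve any simulable stopping problem with costs in $[0,1]$ to additive error $\gamma$ in expected time $(m/\gamma)^{O(1)}$ (Section 3).
- We apply this to rating with randomly assigned workers (Section 4).
  - We approximate the Bayes risk within a factor $1+\varepsilon$. For 0/1 penalties, this is a fully polynomial scheme for the optimal sequential test of any number of hypotheses with at most $m$ observations (Section 4.1).
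  - We approximate the least cost under an error threshold, exceeding the threshold by at most a factor $1+\varepsilon$ (Section 4.2).
- We meet the threshold exactly when it has some slack, and say which other aspects of [20] are covered (Section 5).
- We discuss related work (Section 6) and open questions (Section 7).

## 2. PRELIMINARIES

**Items:** An item has a hidden *type* $\omega$ in a finite set $\Omega$. The type determines its true score $sc(\omega)\in\{1,\dots,u\}$. With $d$ levels of latent difficulty, $|\Omega|=ud$. Each item also belongs to one of $l$ visible *groups*, which have known frequencies. The group determines the prior $\pi$ on $\Omega$.

**Workers:** Worker $w\in\{1,\dots,r\}$ gives answer $y$, from a finite set, with known probability $p_w(y\mid\omega)$. Answers are independent given the type and the workers asked. As in [20], workers are assigned in one of two ways:

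- *Distinct workers:* the next worker is uniform among those not yet asked (here $m\le r$).
- *Worker classes:* the next worker is drawn independently from $r$ classes with known frequencies.

The *record* $x_t$ consists of the group and the first $t$ worker–answer pairs. We consider only records of positive probability.

**Metrics:** A *strategy* is a randomized procedure that asks at most $m$ questions and then reports a score. Reporting $i$ when the true score is $j$ incurs a penalty $pen(i,j)\in[0,1]$, where $pen(j,j)=0$. The *cost* $C$ is the expected number of questions, and the *error* $E$ is the expected penalty. We write $\mathbb E$ for expectation.

A strategy that stops at $x$ does best by reporting a score that attains
$$\ell(x)=\min_i\ \mathbb E[\,pen(i,sc(\omega))\mid x\,].$$
Our strategies always do so. As a minimum of martingales, $\ell(x_t)$ is a supermartingale. Hence the least achievable error is $E_{\min}=\mathbb E\,\ell(x_m)$.

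**Problem 1 (Rating).** *Given a budget $m$ and a threshold $\tau\in(0,1]$ with $\tau\ge E_{\min}$, find a strategy of least cost subject to $E\le\tau$.*

We denote this least cost by $C^*$.

**Running Time:** Let $N$ be $m$ plus the bit length of the input, all of whose numbers are rational. Put
$$pen_{\min}=\min_{i\ne j}pen(i,j),\qquad K=\min\{1/\tau,\ 1/pen_{\min}\}.$$
For 0/1 penalties $K=1$, and for $pen(i,j)=|i-j|/u$ we have $K\le u$, however small $\tau$ is. Time counts arithmetic operations, comparisons and draws of uniform random numbers.

## 3. ESTIMATOR-BASED REPRESENTATION

This section concerns general stopping problems, and uses nothing about crowds.

### 3.1 Basic Setting

**Preliminaries:** An *instance* $I=(P,a,g)$ of *scale* $n\ge1$ has three parts:

- a Markov kernel $P$ on a countable set of states;
- a running cost $a$ with $1/n\le a\le n$;
- a bounded stopping cost $g\ge0$.

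Stopping is also always available at price 1, so we put $\bar g=\min(g,1)$. Along a path $x_0,x_1,\dots$, let $A_t=\sum_{t'<t}a(x_{t'})$. The *value* is
$$D(x)=\inf_\nu\ \mathbb E_x[A_\nu+\bar g(x_\nu)]\in[0,1],$$
where $\nu$ ranges over stopping times of finite mean. Stopping times may use extra coin flips.

The *slack* of a bounded function $f$ is $Sf=a+Pf-f$. For every such $\nu$, optional stopping gives
$$\mathbb E_x[A_\nu+f(x_\nu)]-f(x)=\mathbb E_x\sum_{t<\nu}Sf(x_t).\tag{1}$$
A bounded $f$ is a *minorant* of $I$ if $f\le\bar g$ and $Sf\ge0$ at every state. By (1), every minorant is at most $D$. By the Bellman equation $D=\min(\bar g,a+PD)$, the value is itself a minorant.

**Representation:** An *estimator* of $f$ is a randomized procedure that, on input $x$, returns a number with mean exactly $f(x)$. It is a *unit* estimator if its variance is at most 1 for every $x$. A *call* to $I$ is one sample from $P(x,\cdot)$, or one run of a unit estimator of $a$ or $g$. We access instances only through calls, and every run uses fresh randomness.

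A procedure *approximates $f$ to within $\zeta$* if its output $\hat f$ satisfies $\mathbb E|\hat f-f(x)|\le\zeta$ for every $x$. Such a procedure is an estimator of its own mean, which is a function uniformly within $\zeta$ of $f$. We use this observation repeatedly.

All time bounds hold in expectation and uniformly over states. They therefore multiply when one procedure is used inside another.

Instances of constant scale can be handled by nested simulation, as in [5,16].

**Lemma 3.1 (Constant Scale).** *An instance of scale $n$ has a minorant $\psi\ge D-1/4$ with a $[-1,1]$-valued estimator. The numbers of calls and operations made by this estimator depend only on $n$.*

*Proof.* Let $D_0=\bar g$ and $D_{j+1}=\min(\bar g,a+PD_j)$, so that $D_j$ is the value when we must stop by time $j$. A stopping time of cost at most 1 has mean at most $n$. Cutting it off at time $j$ adds at most $n/j$ to its cost. Thus $D\le D_j\le D+n/j$.

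Approximate $D_{j+1}(x)$ recursively, using $M$ sampled successors and $M$ runs each for $a(x)$ and $g(x)$, and clip the result to $[0,1]$. Each level adds at most $3/\sqrt M$ to the mean absolute error. So, with $j$ and $M$ depending only on $n$, we approximate $D$ to within $\zeta=1/(16n)$.

Let $D'$ be the mean of this procedure, and put $\psi=\frac78D'-\zeta$. Then $D-\frac14\le\psi\le D\le\bar g$. Also $S\psi\ge\frac78SD+\frac18a-2\zeta\ge0$. □

### 3.2 Using Hindsight

We next identify stretches of a path during which no decision is needed. Let
$$\Pi_t=\min_{t'\ge t}\,\bigl(A_{t'}+\bar g(x_{t'})\bigr)$$
be the cost of the best stop, in hindsight, from time $t$ onward. It is nondecreasing in $t$, and the minimum is attained at some $t'\le t+n$. Define
$$h(x)=\mathbb E_x\Pi_0,\qquad b=Sh,\qquad q(x)=\inf_{\theta\ge0}\bigl(\theta+\Pr\nolimits_x[\Pi_0>\theta]\bigr).$$
Both $h$ and $q$ take values in $[0,1]$. We have $b(x)=\mathbb E_x[\Pi_1-\Pi_0]\ge0$, so $b$ measures what hindsight loses by skipping the present opportunity.

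The next lemma shows that $q$ is an achievable cost, and that little is lost by waiting while $b$ stays small.

**Lemma 3.2 (Hindsight).**

1. *$D\le q$.*
2. *For every $\xi>0$ and every stopping time $\rho$ of finite mean,*
$$\mathbb E_x\,q(x_\rho)\le\bar g(x)+\xi+\frac1\xi\,\mathbb E_x\sum_{t<\rho}b(x_t).$$
3. *For $\zeta\le1/2$, each of $h$, $b$ and $q$ can be approximated to within $\zeta$ with $(n/\zeta)^{O(1)}$ calls and operations.*

*Proof.* (1) Fix $\theta\ge0$. Let $\nu$ be the first $t$ at which $A_t+\bar g(x_t)\le\theta$ or $A_{t+1}>\theta$. Since $A_{t+1}$ is known at time $t$, this is a bounded stopping time, and $A_\nu\le\theta$. If $\Pi_0\le\theta$, the first condition holds at $\nu$, and we pay at most $\theta$. Otherwise we pay at most $\theta+1$.

(2) Given the past up to time $\rho$, the variable $\Pi_\rho-A_\rho$ has the law of $\Pi_0$ started from $x_\rho$. Take $\theta=\bar g(x)+\xi$ in the definition of $q(x_\rho)$. Since $\Pi_0\le\bar g(x)$ and $A_\rho\ge0$,
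$$\mathbb E_x\,q(x_\rho)\le\theta+\Pr\nolimits_x[\Pi_\rho-\Pi_0>\xi].$$
The variable $\Pi_\rho-\Pi_0$ is nonnegative. By Equation (1) with $f=h$, its mean is $\mathbb E_x\sum_{t<\rho}b(x_t)$. Now apply Markov's inequality.

(3) Simulate $\lfloor n\rfloor$ steps, and replace each value of $a$ and $g$ by an average of $M$ runs. After clipping to $[0,1]$, this gives $\hat\Pi$ with $\mathbb E|\hat\Pi-\Pi_0|\le(2n+1)/\sqrt M$. Averaging copies of $\hat\Pi$ approximates $h$. Taking one step before each copy approximates $Ph$, and hence $b$.

For $q$, make $\mathbb E|\hat\Pi-\Pi_0|\le\zeta^2$, so that $\Pr[|\hat\Pi-\Pi_0|>\zeta]\le\zeta$. Replacing $\Pi_0$ by $\hat\Pi$ then changes the infimum by at most $2\zeta$. Passing to the empirical law of $M'$ copies of $\hat\Pi$ changes it by at most the uniform distance between the two distribution functions. That distance exceeds $z$ with probability at most $2e^{-2M'z^2}$ [18], so its mean is $O(1/\sqrt{M'})$. Rescaling $\zeta$ finishes the proof. □

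### 3.3 Zooming

Our basic operation keeps only some of the decision times, subtracts a known minorant $\varphi$, and magnifies what remains by $1/\eta$. Two features matter. The new scale does not depend on $n$. Neither does the number of times $\varphi$ is consulted.

**Lemma 3.3 (Zoom).** *Let $I$ have scale $n$. Let $\varphi$ be a minorant of $I$ with $|\varphi|\le1$ and a unit estimator. Let $0<\xi\le\eta\le1$ and $\xi\le1/10$. Then there are an instance $J$ of scale $\xi^{-3}$ on the same states, a Markov kernel $L$, and a function $e$, with the following properties.*

*(a) If $f$ is a minorant of $I$ with $|f|\le1$ and $f\le\varphi+\eta$, then $(f-\varphi)/\eta$ is a minorant of $J$.*

*(b) If $\psi$ is a minorant of $J$, then*
$$\psi^\uparrow=e+(1-9\xi)\,\eta\,L\psi$$
*is a minorant of $I$. If also $\psi\ge(f-\varphi)/\eta-\gamma$ for a minorant $f$ of $I$ and some $\gamma\ge0$, then $\psi^\uparrow\ge f-\eta\gamma-19\xi$.*

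*(c) The function $e$ has an estimator with second moment at most 16. A run of it, a sample from $L$, and a call to $J$ each take $(n/\xi)^{O(1)}$ operations and calls to $I$, and $O(\eta^{-2})$ runs of the estimator of $\varphi$.*

*Proof.* **Marks.** We mark visits to states at random. Note that $1/n\le a+b\le3n$, and let $\mu^*=\min(1,(a+b)/\xi^2)\ge1/n$.

At each visit to a state $x$, approximate $a(x)+b(x)$ to within $\xi^4/(3n)$, divide by $\xi^2$, and clip to $[0,1]$. Mark the visit with the resulting probability. The overall marking probability $\mu(x)$ satisfies $|\mu-\mu^*|\le\xi^2/(3n)\le\mu^*/2$. Hence
$$\frac1{2n}\le\mu\le\frac{2(a+b)}{\xi^2},\qquad(1-\mu)(a+b)\le2\xi^2\mu.\tag{2}$$
To check the last inequality, note that its left side is at most $\xi^2\mu^*$. This is immediate where $a+b\le\xi^2$. Elsewhere it follows from $\mu^*=1$ and $1-\mu\le\xi^2/(3n)$.

Let $\rho$ be the first marked time $t\ge0$, and $\rho'$ the first marked time $t\ge1$. Both have geometric tails, and mean at most $2n$. By (2),
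$$\mathbb E_x\sum_{t<\rho}(a+b)(x_t)\ \le\ 2\xi^2\sum_{t\ge0}\mathbb E_x[\mathbf 1_{\rho\ge t}\,\mu(x_t)]\ =\ 2\xi^2.\tag{3}$$
Let $L(x,\cdot)$ be the law of $x_\rho$, and $P'(x,\cdot)$ the law of $x_{\rho'}$.

**The instance $J$.** Summing fresh estimates of $a$ along a simulated path gives estimators of $\mathbb E_xA_\rho$ and $\mathbb E_xA_{\rho'}$. Their second moments are $O(n^4)$.

Put $a^\circ(x)=\min(2,\mathbb E_xA_{\rho'})$. Approximate $a^\circ$ to within $\xi^3/2$ by a number in $[0,2]$, and add $3\xi^3/2$. Let $a'$ be the mean of this procedure. Let $g'$ be the mean of a $[0,1]$-valued procedure that approximates $q$ to within $\xi$. Both procedures are unit estimators, and
$$a^\circ+\xi^3\le a'\le a^\circ+2\xi^3,\qquad|g'-q|\le\xi.$$
Define $J=(P',a_J,g_J)$ by
$$a_J=\frac{a'+P'\varphi-\varphi}{\eta},\qquad g_J=\frac{g'+\xi-\varphi}{\eta}.$$

**Part (a).** Let $f$ be a minorant of $I$ with $|f|\le1$. Then $f-P'f\le2$, and (1) gives $f-P'f\le\mathbb E_xA_{\rho'}$. Also $f\le D\le q$. Therefore
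$$a'+P'f-f\ge\xi^3,\qquad f\le g'+\xi.\tag{4}$$
Taking $f=\varphi$ shows that $g_J\ge0$ and $\xi^3\le a_J\le5/\eta\le\xi^{-3}$. So $J$ is an instance of the stated scale.

In general, the slack of $(f-\varphi)/\eta$ in $J$ equals $(a'+P'f-f)/\eta$. By (4), this is nonnegative and $(f-\varphi)/\eta\le g_J$. If $f\le\varphi+\eta$, then $(f-\varphi)/\eta\le1$ as well. This proves (a).

**Part (b).** Let $f'=\varphi-\xi+\eta\psi$. Since $\psi$ is a minorant of $J$,
$$f'\le g',\qquad f'\le a'+P'f'.$$
Put $F(x)=\mathbb E_x[A_\rho+f'(x_\rho)]$. We show that $F$ is nearly a minorant of $I$, and then repair it.

By (3) and Lemma 3.2(2),
$$F\le2\xi^2+Lq+\xi\le\bar g+5\xi.\tag{5}$$
Conditioning on whether time 0 is marked gives $F=\mu f'+(1-\mu)(a+PF)$. Moreover,
$$a+PF=\mathbb E_xA_{\rho'}+P'f'\ \ge\ a'-2\xi^3+P'f'\ \ge\ f'-2\xi^3.$$
Together with (2), these yield
$$SF=\mu\,(a+PF-f')\ge-2\xi^3\mu\ge-4\xi(a+b).\tag{6}$$

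Let $h'$ be the mean of a $[0,1]$-valued procedure that approximates $h$ to within $1/(8n)$. Then $Sh'\ge b-a/4$. Define
$$e=(1-9\xi)\,(\mathbb E_xA_\rho+L\varphi-\xi)+4\xi h'-9\xi,$$
so that $\psi^\uparrow=(1-9\xi)F+4\xi h'-9\xi$. By (5), $\psi^\uparrow\le\bar g$. By (6),
$$S\psi^\uparrow=(1-9\xi)SF+4\xi Sh'+5\xi a\ \ge\ -4\xi(a+b)+4\xi b-\xi a+5\xi a=0.$$
Thus $\psi^\uparrow$ is a minorant of $I$.

Now suppose $\psi\ge(f-\varphi)/\eta-\gamma$. Then $f'\ge f-\xi-\eta\gamma$, and (1) gives $F\ge f-\xi-\eta\gamma$. Since $f\le1$ and $h'\ge0$, we obtain $\psi^\uparrow\ge f-\eta\gamma-19\xi$.

**Part (c).** By Lemma 3.2(3), sampling $L$ or $P'$ and estimating $a'$, $g'$ or $h'$ take $(n/\xi)^{O(1)}$ calls and operations. None of these uses $\varphi$. The defining formulas give estimators of $a_J$ and $g_J$ with variance $O(\eta^{-2})$. Averaging $O(\eta^{-2})$ runs makes them unit estimators.

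For $e$, average enough runs to get a unit estimator of $\mathbb E_xA_\rho$, a quantity that lies in $[0,2\xi^2]$. Estimate $L\varphi$ by one sample from $L$ followed by one run for $\varphi$; this has second moment at most 2. Use one run for $h'$. The result has $L^2$ norm at most $\sqrt{1+4\xi^4}+\sqrt2+10\xi<4$. □

### 3.4 Computing One Digit at a Time

**Solution Intuition:** Suppose we have minorants $f_j\ge D-2^{-j}$ for all $j\le k$. After subtracting $f_k$ and magnifying by $2^k$, the next digit needs only constant accuracy. So only a constant number of decision times should matter. Locating those times directly would consult $f_k$ at every step, and each digit would multiply the time by a power of $n$.

Instead, we locate them by a sequence of zooms, using roughly $f_{k/2},f_{3k/4},f_{7k/8},\dots,f_k$. Each zoom leaves fewer decision times for the next, more expensive, minorant. By Lemma 3.3(a), the minorants already built for $I$ remain valid in every zoomed instance, so they need not be rebuilt there. In the end, $f_j$ is consulted only $2^{O(k-j+1)}$ times.

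**Theorem 3.4 (Digits).** *There are absolute constants $B$ and $c$ such that the following holds. For every instance $I$ of scale $n$ and every $k\ge0$, there is a minorant $f_k\ge D-2^{-k}$ with an estimator of variance at most $4^{-k}$. Counting a call to $I$ as one step, its expected running time satisfies $T_k\le n^c(2B)^k$.*

*Proof.* Take $f_0=0$ and $T_0=1$. Given $f_0,\dots,f_k$, we construct $f_{k+1}$.

**Zooming in.** Let $\beta_0=k$ and $\beta_{i+1}=\lfloor\beta_i/2\rfloor$. Let $s$ be the first index with $\beta_s=0$. Put
$$k_i=k-\beta_i,\qquad\eta_i=2^{k_i-k_{i+1}},\qquad\xi_i=\frac{4^{-\beta_i}}{200}.$$
Then $k_0=0$, $k_s=k_{s+1}=k$, and $\xi_i\le\eta_i\le1$. The integers $\beta_0,\dots,\beta_s$ are distinct, so $\sum_{i\le s}2^{-\beta_i}\le2$.

For a function $f$, write $f^{[i]}=2^{k_i}(f-f_{k_i})$. Let $I_0=I$. For $0\le i\le s$, obtain $I_{i+1}$, $L_i$ and $e_i$ by applying Lemma 3.3 to $I_i$, with parameters $\eta_i$, $\xi_i$ and
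$$\varphi_i=(f_{k_{i+1}})^{[i]}.$$
Two runs each of the estimators of $f_{k_i}$ and $f_{k_{i+1}}$ give a unit estimator of $\varphi_i$. The other hypotheses of the lemma follow from this invariant:

> If $f$ is a minorant of $I$ with $f\ge D-2^{-k_i}$, then $f^{[i]}$ is a minorant of $I_i$ and $|f^{[i]}|\le1$.

The bound holds because $f$ and $f_{k_i}$ both lie between $D-2^{-k_i}$ and $D$. The minorant property is trivial for $i=0$. It passes from $i$ to $i+1$ by Lemma 3.3(a), since $f^{[i+1]}=(f^{[i]}-\varphi_i)/\eta_i$.

**Zooming out.** The instance $I_{s+1}$ has scale $200^3$, and $D^{[s+1]}$ is one of its minorants. Lemma 3.1 gives a minorant $\psi_{s+1}\ge D^{[s+1]}-1/4$, whose estimator makes $O(1)$ calls to $I_{s+1}$. For $i=s,\dots,0$, let
$$\psi_i=e_i+(1-9\xi_i)\,\eta_i\,L_i\psi_{i+1}.$$
By Lemma 3.3(b) with $f=D^{[i]}$, the function $\psi_i$ is a minorant of $I_i$, and $\psi_i\ge D^{[i]}-\gamma_i$. Here $\gamma_{s+1}=1/4$ and $\gamma_i=\eta_i\gamma_{i+1}+19\xi_i$. Since $\eta_0\cdots\eta_{i-1}=2^{-k_i}$,
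$$\gamma_0=2^{-k}\Bigl(\frac14+\frac{19}{200}\sum_{i\le s}2^{-\beta_i}\Bigr)\le2^{-k-1}.$$
As $D^{[0]}=D$, we may take $f_{k+1}=\psi_0$.

**The estimator.** Write $e_{s+1}=\psi_{s+1}$. Unrolling the recursion gives
$$f_{k+1}=\sum_{i=0}^{s+1}\alpha_i\,2^{-k_i}\,L_0\cdots L_{i-1}\,e_i,\qquad\alpha_i=\prod_{j<i}(1-9\xi_j)\le1.$$
To sample term $i$ at $x$, move from $x$ by $L_0,\dots,L_{i-1}$ in turn. Then run the estimator of $e_i$ and multiply by $\alpha_i2^{-k_i}$. The sample is unbiased, with second moment at most $16\cdot4^{-k}4^{\beta_i}$.

Estimate the terms independently, averaging $200\cdot8^{\beta_i}$ samples for term $i$. The total variance is at most
$$\frac{16}{200}\,4^{-k}\sum_{i\le s+1}2^{-\beta_i}\le4^{-k-1}.$$

**Running time.** The scales of the instances are $n_0=n$ and $n_{i+1}=\xi_i^{-3}$. Put $W_0=1$ and
$$W_{i+1}=(n_i/\xi_i)^c\,W_i+\xi_i^{-c}\,(T_{k_i}+T_{k_{i+1}}).\tag{7}$$
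By Lemma 3.3(c), for a suitable absolute constant $c\ge1$, the number $W_{i+1}$ bounds the time for a call to $I_{i+1}$, a sample from $L_i$, or a run for $e_i$. Since $W_{i+1}\ge2W_i$, a sample of term $i\le s$ takes time $O(W_{i+1})$. A sample of term $s+1$ takes time $O(W_{s+1})$. So
$$T_{k+1}=O\Bigl(\sum_{i\le s}8^{\beta_i}W_{i+1}\Bigr).$$

Because the $\beta_i$ decrease geometrically, for every $j\le s$ we have
$$\sum_{i=j}^s(\beta_i+1)\le3\beta_j+1,\qquad\prod_{i=j}^s\xi_i^{-1}\le200^{3\beta_j+1},\qquad\sum_{i=j}^s8^{\beta_i}\le2\cdot8^{\beta_j}.$$
Now expand (7), noting that $n$ multiplies only $W_0$:
$$T_{k+1}\le n^c\,2^{O(k+1)}+\sum_{j\le s}2^{O(\beta_j+1)}\,(T_{k_j}+T_{k_{j+1}}).$$
Here $\beta_j=k-k_j\le2(k-k_{j+1})+1$, and each of $T_0,\dots,T_k$ occurs at most three times. Hence, for an absolute constant $B$,
$$T_{k+1}\le n^cB^{k+1}+\sum_{j=0}^kB^{k+1-j}\,T_j.$$
By induction, the right side is at most $n^cB^{k+1}\bigl(1+\sum_{j\le k}2^j\bigr)=n^c(2B)^{k+1}$. □

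We can now treat the usual finite-horizon problem. States may be entire histories, so the Markov assumption below is no restriction.

**Theorem 3.5 (Optimal Stopping).** *Let $x_0,\dots,x_m$ be a Markov chain on a countable set, whose state includes the time. Let $g$ take values in $[0,1]$. Suppose that in one step we can evaluate $g$ at a state or sample its successor. Let $v(x)$ be the least value of $\mathbb E_x\,g(x_\nu)$ over rules that stop by time $m$. For $\gamma,p\in(0,1/2]$:*

1. *For any state $x$, we can compute $v(x)$ up to $\pm\gamma$, with probability at least $1-p$, in expected time $(m/\gamma)^{O(1)}\log(1/p)$.*
2. *There is a randomized stopping rule with $\mathbb E\,g(x_\nu)\le v(x_0)+\gamma$ that runs in expected time $(m/\gamma)^{O(1)}$.*

*Proof.* (1) Make the states at time $m$ absorbing, and add the running cost $a=\gamma/(3m)$. This gives an instance of scale $3m/\gamma$ with $v\le D\le v+\gamma/3$. Choose $k$ with $\gamma/6<2^{-k}\le\gamma/3$, so that $|f_k-v|\le\gamma/3$. By Chebyshev's inequality, a run for $f_k(x)$ is within $2\gamma/3$ of its mean with probability at least $3/4$. Take the median of $O(\log(1/p))$ runs.

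(2) At each time $t<m$, compute an estimate $\hat v$ of $v(x_t)$ with accuracy $\gamma/3$ and failure probability $\gamma/(3m)$. Stop if $g(x_t)\le\hat v+\gamma/3$. By optional stopping,
$$\mathbb E\,g(x_\nu)-v(x_0)=\mathbb E\,(g-v)(x_\nu)+\mathbb E\sum_{t<\nu}(Pv-v)(x_t).$$
If we continue on an accurate estimate, then $g>v$ at that state, so $Pv=v$ there. If we stop on an accurate estimate, or at time $m$, then $g-v\le2\gamma/3$. Each failed estimate contributes at most 1, and the expected number of failures is at most $\gamma/3$. □

**Discussion:** The constant $B$ absorbs the cost of Lemma 3.1 at scale $200^3$. The degree of the polynomial is therefore enormous. The theorem shows that the problem is tractable in the complexity-theoretic sense, but it does not give a practical algorithm.

## 4. RATING STRATEGIES

Records form a Markov chain with polynomially many successors per state. Bayes' rule gives its transition probabilities, and the function $\ell$, in time $N^{O(1)}$. Two steps remain: turning additive error into relative error, and handling the constraint on $E$.

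### 4.1 Putting a Price on Error

For $\lambda\ge0$, let $R(\lambda)$ be the *Bayes risk*, the least value of $C+\lambda E$ over all strategies. When $\lambda$ is huge, the risk may be dominated by records that simulation almost never produces. We will make those records likely, using a computable bound on $\ell$.

**Lemma 4.1 (Envelope).** *Suppose $pen_{\min}>0$. There is a function $G$ on records of length $m$ with*
$$\ell\le G\le\frac{3|\Omega|^2}{pen_{\min}}\,\ell,$$
*such that $\mathbb E[G(x_m)\mid x]$ can be computed in time $N^{O(1)}$ for every record $x$.*

*Proof.* Fix the group. For a record $z$ of length $m$, let $\alpha(z)$ be the probability of its sequence of workers, and let
$$U_\omega(z)=\pi(\omega)\prod_{(w,y)\text{ in }z}p_w(y\mid\omega).$$
Then $\Pr[z]\,\ell(z)=\alpha(z)\,V(z)$, where $V=\min_i\sum_\omega pen(i,sc(\omega))\,U_\omega$.

Let $Y$ be the sum of $\min(U_\omega,U_{\omega'})$ over ordered pairs of types with different scores. Reporting the score of the most likely type shows that $V\le Y$. Every report is wrong for at least one member of each pair, so $V\ge pen_{\min}Y/|\Omega|^2$.

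Round every nonzero $\pi(\omega)$ and $p_w(y\mid\omega)$ up to an integer power of $1+1/(m+1)$. This replaces $Y$ by $\tilde Y\in[Y,3Y]$. The function $G(z)=\alpha(z)\tilde Y(z)/\Pr[z]$ has the stated bounds.

It remains to sum $\alpha(z)\tilde Y(z)$ over the completions $z$ of a record $x$ of length $t$. Fix a pair of types, and discard answers that are impossible under either one. The rounded minimum depends on $z$ only through two integer exponents, each of size $O(m^2N)$. We tabulate the total weight of completions by the number of added answers and these two exponents.

For worker classes, add one position at a time. For distinct workers, go through the unasked workers, either skipping each one or giving it an answer. Each resulting set of $m-t$ answers accounts for $(m-t)!$ completions, all with the same $\alpha$. Both dynamic programs have polynomial size. □

**Theorem 4.2 (Bayes Risk).** *For $\lambda>0$ and $\varepsilon\in(0,1)$, we can construct a strategy with $C+\lambda E\le(1+\varepsilon)R(\lambda)$. Its expected time per item is polynomial in $N$, $1/\varepsilon$ and $\min(\lambda,1/pen_{\min})$.*

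*With an extra factor $O(\log(2l/p))$ in such a time bound, we can compute numbers $\hat C$ and $\hat E$ that satisfy, with probability at least $1-p$,*
$$\hat C\ge C,\qquad\hat E\ge E,\qquad\hat C+\lambda\hat E\le(1+\varepsilon)R(\lambda).$$

*Proof.* All these quantities are averages over groups, so we treat one group, with initial record $x_0$. If $\lambda\ell(x_0)\le1$, then asking nothing is optimal, and we know its cost and error exactly. Otherwise $R(\lambda)\ge\max(1,\lambda E_{\min})$.

Take either $G\equiv1$ or the function of Lemma 4.1, and put
$$H(x)=m+\lambda\,\mathbb E[G(x_m)\mid x].$$
With the better of the two choices,
$$H(x_0)\le\Lambda R(\lambda),\qquad\Lambda=m+\min(\lambda,\ 3|\Omega|^2/pen_{\min}).$$

Let $P$ be the kernel of the record chain. Since $H$ is a positive martingale, $Q(x,x')=P(x,x')H(x')/H(x)$ is also a Markov kernel. We can sample it in time $N^{O(1)}$ by listing the successors. For every randomized stopping time $\nu\le m$ and every function $f$,
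$$\mathbb E_P\,f(x_\nu)=H(x_0)\,\mathbb E_Q\bigl[f(x_\nu)/H(x_\nu)\bigr].\tag{8}$$

Let $Z(x_t)=t+\lambda\ell(x_t)$ and $g=\min(1,Z/H)$. By (8), the value of the stopping problem $(Q,g)$ is at most $R(\lambda)/H(x_0)$. Let $\nu$ be the rule of Theorem 3.5 for this problem, with $\gamma=\varepsilon/(5\Lambda)$.

Our strategy applies $\nu$ to the real answers. At time $\nu$, it stops if $Z\le H$, and otherwise uses the whole budget. Since $\mathbb E_P[Z(x_m)\mid x]\le H(x)$, Equation (8) gives
$$C+\lambda E\ \le\ \mathbb E_P\min(Z,H)(x_\nu)\ \le\ R(\lambda)+\gamma H(x_0).$$

Wherever the strategy finally stops, we have $Z\le H$. So by (8), both $C/H(x_0)$ and $\lambda E/H(x_0)$ are means of $[0,1]$-valued variables that we can simulate under $Q$. By Hoeffding's inequality, $O(\gamma^{-2}\log(2l/p))$ simulations determine both up to $\pm\gamma$, with failure probability at most $p/l$. Add $\gamma$ to each estimate and rescale. The resulting numbers are upper bounds on $C$ and $E$, and
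$$\hat C+\lambda\hat E\le R(\lambda)+5\gamma H(x_0)\le(1+\varepsilon)R(\lambda).\qquad\square$$

**Discussion:** With one worker class and one type per score, this is the classical Bayes problem of testing $u$ simple hypotheses from at most $m$ i.i.d. observations on a finite alphabet [2]. For 0/1 penalties, the running time is $(N/\varepsilon)^{O(1)}$ for every $\lambda$.

### 4.2 Meeting an Error Threshold

We now solve the priced problem for a range of prices, and mix two of the resulting strategies.

**Theorem 4.3 (Rating).** *For $\varepsilon\in(0,1)$ and $p\in(0,1/2]$, a randomized algorithm for Problem 1 finds, with probability at least $1-p$, a strategy with*
$$C\le(1+\varepsilon)C^*,\qquad E\le(1+\varepsilon)\tau.$$
*The strategy never asks more than $m$ questions. It is found in expected time $(NK/\varepsilon)^{O(1)}\log(1/p)$, and runs in expected time $(NK/\varepsilon)^{O(1)}$ per item.*

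*Proof.* Let $\sigma=1+\varepsilon/3$. Consider the grid $\lambda=1,\sigma,\sigma^2,\dots$, ending at the first value $\lambda_{\max}\ge3m/(\varepsilon\tau)$. It has polynomially many points, and $\min(\lambda,1/pen_{\min})=O(mK/\varepsilon)$ at each.

At every grid point, apply Theorem 4.2 with accuracy $\varepsilon/3$, dividing the failure probability $p$ among the points. When all applications succeed, we have strategies whose cost and error are bounded by numbers satisfying
$$\hat C_\lambda+\lambda\hat E_\lambda\le\sigma R(\lambda)\le\sigma(C^*+\lambda\tau).$$
We claim that for every $\lambda'\ge0$, some grid point $\lambda$ satisfies
$$\hat C_\lambda+\lambda'\hat E_\lambda\le\sigma^2(C^*+\lambda'\tau).\tag{9}$$

- If $\lambda'\le1$, take $\lambda=1$. Its strategy asks nothing, has exactly known cost and error, and is optimal at price $\lambda'$.
- If $1<\lambda'\le\lambda_{\max}$, take $\lambda\in[\lambda',\sigma\lambda']$.
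- If $\lambda'>\lambda_{\max}$, take $\lambda=\lambda_{\max}$. Since $C^*\le m$, the left side of (9) is at most $(\lambda'/\lambda)\,\sigma(m+\lambda\tau)\le\sigma^2\lambda'\tau$.

Now minimize $\sum_\lambda z_\lambda\hat C_\lambda$ over probability vectors $z$, subject to $\sum_\lambda z_\lambda\hat E_\lambda\le\sigma^2\tau$. The dual of this linear program has value
$$\sup_{\lambda'\ge0}\ \min_\lambda\ \bigl(\hat C_\lambda+\lambda'(\hat E_\lambda-\sigma^2\tau)\bigr),$$
which is at most $\sigma^2C^*$ by (9). So the program is feasible, and its optimum is at most $\sigma^2C^*$. Some optimal $z$ has at most two nonzero entries, and we find it by trying all pairs.

For each item, draw $\lambda$ from $z$ and run the corresponding strategy. Since $\sigma^2\le1+\varepsilon$, the theorem follows. □

## 5. OTHER ASPECTS

Table 1 compares the three representations for rating with distinct workers. Theorem 4.3 handles worker abilities, priors, latent difficulty and scores all at once.

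| Representation | Leading factor in running time | Guarantee |
|---|---|---|
| Answer-record [20] | $m^{3.5ru}$ | optimal |
| Posterior-based [20] | $(m\delta^{u-1})^{3.5}$ | none |
| Estimator-based | $(NK/\varepsilon)^{O(1)}$, also needed per item | factor $1+\varepsilon$ in cost and error |

Table 1: Rating with $r$ distinct workers and $u$ scores.

**Exact Thresholds:** If the threshold is separated from the least achievable error, we need not exceed it.

**Theorem 5.1 (Exact Threshold).** *Suppose we are given $\kappa\in(0,1]$ with $E_{\min}\le(1-\kappa)\tau$. With probability at least $1-p$, we can find a strategy with $E\le\tau$ and $C\le C^*+\varepsilon$. The time bounds are those of Theorem 4.3, with $\kappa\varepsilon$ in place of $\varepsilon$.*

*Proof.* Let $\theta=\varepsilon/(2m)$. With probability $\theta$, ask all $m$ questions. Otherwise, run the strategy of Theorem 4.3 with accuracy $\kappa\theta$. The error is at most $(1-\theta)(1+\kappa\theta)\tau+\theta(1-\kappa)\tau\le\tau$. The cost is at most $(1+\kappa\theta)C^*+\theta m\le C^*+\varepsilon$. □

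**Other Answer Models:** With $G\equiv1$, the proofs in Section 4 need only two operations: sampling the next record and evaluating $\ell$. Theorem 4.3 therefore holds, with $K=1/\tau$, in any model where both take polynomial time. This includes such models with correlated workers, or with assignments that depend on earlier answers.

**Aspects Not Covered:** Two further aspects in [20] let the strategy pick workers, or pick batch sizes under a latency limit. Both involve choices other than when to stop, and our results do not apply to them.

## 6. RELATED WORK

**Crowd Algorithms:** Our model and Problem 1 come from [20], which builds on [21]. Dai et al. [7] and Kamar et al. [15] control crowd workflows by decision-theoretic lookahead and sampling. They do not give polynomial-time approximation guarantees.

**Sequential Testing:** Tests of several hypotheses that are nearly optimal as the error tends to zero are classical [3,17]. Our guarantee holds at every error level. Wang [24] avoids the dimension of the posterior when the answer distributions are related by exponential tilting. We assume no such structure.

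**Optimal Stopping:** The closest work is that of Goldberg and Chen [12]. In the simulator model of Theorem 3.5, their expansion has error $O(1/k)$ after $k$ nested expectations. This leads to time $m^{O(1/\gamma)}2^{\mathrm{poly}(1/\gamma)}$. AmaniHamedani et al. [1] recently gave relative-error schemes for selecting a large value from a sequence with a hidden common state. The exponent of their running time also grows with $1/\varepsilon$. Beck et al. [4] obtain polynomial dependence on the accuracy for discounted problems, but not jointly on the effective horizon. To our knowledge, Theorem 3.5 is the first general bound that is polynomial in both.

**Techniques:** Several of our ingredients come from earlier work.

- Bounding a stopping problem by hindsight is the basis of martingale duality [8,13,22]. Such bounds are improved iteratively in [6,12].
- Lemma 3.2(1) is in the spirit of prophet inequalities for bounded sequences [14].
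- Subtracting a minorant is potential-based shaping [19]. Halving the error by recentering appears in variance-reduced value iteration [23].
- Sampling cheap terms often and expensive terms rarely is the multilevel Monte Carlo principle [11]. Our final recurrence has the shape familiar from recursive multilevel methods [4].
- Lemma 4.1 uses rounding and dynamic programming as in approximate counting [10]. Section 4.2 uses the standard approach to convex Pareto curves [9].

The new steps are the zoom of Lemma 3.3, which transfers exact minorants in both directions, and the geometric sequence of zooms in Theorem 3.4.

## 7. CONCLUSIONS

When workers are assigned at random and their error rates are known, rating strategies within a factor $1+\varepsilon$ in cost and error can be found and run in expected time polynomial in $N$, $K$ and $1/\varepsilon$. The reason is not specific to crowds. With a simulator and bounded costs, each further binary digit of the value of a stopping problem costs only a constant factor in time.

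The main open question is how far that constant can be reduced, since our value rules out direct use. It would also be useful to know whether the method extends to strategies with a limited number of rounds.
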